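\documentclass[aps,prapplied,onecolumn,notitlepage,longbibliography]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=magenta]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}
\newcommand{\VC}{C_{\mathrm{vis}}}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Visible Capacity and the Learnability of Noisy Dynamical Systems}
\author{Claude}
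\date{Autonomous unpublished manuscript}

\begin{abstract}
The innovation capacity of a noisy reservoir can be exponential in its size, and this has been read as evidence that the law of its output is hard to learn. We determine the worst-case cost of learning that law, up to a polynomial. It is set by the visible capacity $\VC$, the capacity of the state for functions of its own past or future output. Given only the ability to restart the reservoir from saved states, which are never read, we learn the law of $b$ output symbols from an alphabet of size $q$ to total variation $\epsilon$ in time $\poly(1+\VC,b,q,1/\epsilon)$. The state space and the nonlinearity are arbitrary, and the rest of the innovation capacity plays no role. It follows that fading memory alone makes a generator learnable: a reservoir that forgets its state in $\tau$ steps is learned in time $\poly(q^\tau,b,1/\epsilon)$. This covers subcritical noisy circuits and strongly convex Langevin networks of any dimension. Quantum reservoirs with fading memory have classical generators of the same size. The dependence on $\VC$ and on $q^\tau$ is necessary, and a capacity bound in only one direction of time does not suffice. The main step is an algorithm that learns any law of small approximate rank from conditional samples, with a tolerance that does not depend on the rank.
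\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Thermal noise and shot noise are increasingly treated as resources for sampling. A noisy system with many internal degrees of freedom emits a random record at little cost. One hopes that the law of this record is too rich for a small digital model to imitate.

Reservoir computing gives a way to make this hope quantitative. The information-processing capacity $\IPC$ counts the functions of the input that a linear readout can recover~\cite{dambre}, and noise can make it much smaller than the number of readouts~\cite{hu,restrictions}. Polloreno~\cite{source} identified the difference as an innovation capacity $\IC$, with $\IPC+\IC=\rank\Sigma_{XX}$, where $\Sigma_{XX}$ is the readout covariance. He argued that a large $\IC$ gives a reservoir generative value, and proved a lower bound for learning the law of a block of innovations in total variation (TV). That bound concerns the full vector of innovations. Its hard instances are built from an arbitrary partition of a typical set and need not come from a similar reservoir. The basic question is therefore still open: how hard is it to learn the law of what a noisy reservoir actually emits, and which capacity sets the cost?

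We answer this question for records over a finite alphabet. Let $\VC$ be the largest capacity of the state for functions of the past record or of the future record. Our main result is that the law of $b$ symbols from an alphabet of size $q$ can be learned to TV error $\epsilon$ in time
\begin{equation}
\label{eq:headline}
\poly\big(1+\VC,\ b,\ q,\ 1/\epsilon\big).
\end{equation}
The learner sees only output symbols, and it may restart the reservoir from a state saved earlier. It returns a recurrent generator that runs without the reservoir. We assume nothing about the number of states, observability, conditioning or stability of the filter. A smoothed form of the bound applies to every reservoir with fading memory.

The closest earlier result is due to Liu and Moitra~\cite{liumoitra}, following Ref.~\cite{kakade}. They learn a law from conditional samples in time polynomial in the \emph{exact rank} of its past--future matrices. This rank is at most the number of hidden states, but for our reservoirs it can be exponential in $b$. A capacity bound only provides an approximation of rank $k$ with error of order $k^{-1/2}$ at best. A learner that amplifies the error by even $\sqrt k$ gains nothing from such an approximation. We give a learner whose amplification is independent of $k$ (Theorem~\ref{thm:robust}). It contains their polynomial-time guarantee as the case of zero error.

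Other known methods need different hypotheses or control different errors. Spectral learning needs finitely many states and good conditioning~\cite{hsu}. Short windows control the average prediction error but not the TV error of a long block~\cite{sharan}. Reference~\cite{golowich} assumes approximately low rank of log-probabilities. The robust tensor-train methods of Refs.~\cite{bakshi,cotler} work in the Euclidean norm, which does not control TV.

We take three ideas from Ref.~\cite{liumoitra}: freezing estimated conditional probabilities into a nearby law, sampling futures from a mixture of conditional laws, and projecting in a divergence so that errors add over time. Our feature construction combines trace-norm approximation~\cite{srebro}, Frank--Wolfe averaging~\cite{frankwolfe} and a rank-one test from weak regularity~\cite{frieze}. Our recursion uses the $p$-norm potentials of online learning~\cite{gentile}. These remain defined when a low-rank approximation has negative entries.

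Section~\ref{sec:example} gives an example. In Sec.~\ref{sec:capacity} we define the visible capacity, bound it for several physical classes and convert it into approximate rank. In Sec.~\ref{sec:robust} we construct the learner. In Sec.~\ref{sec:reservoir} we implement it with restarts and prove the lower bound.

\section{A motivating example}
\label{sec:example}

Consider a reservoir that forgets everything in one step. Its states $s_0,s_1,\dots$ are independent uniform strings of $n$ bits, and it emits
\begin{equation}
\label{eq:example}
W_t=f_t(s_{t-1},s_t)\in\A,\qquad |\A|=q,
\end{equation}
for arbitrary functions $f_t$. There is no input. With all monomials of the bits as readouts, $\IC=2^n-1$.

The record need not forget quickly. Take $n=1$, $W_1=s_1$, $W_t=s_{t-1}\oplus s_t$ for $1<t<b$, and $W_b=s_{b-1}$. The record is uniform on words of even weight. Its last symbol is determined by the others but is independent of any $b-2$ of them. So no short window describes it. For general $f_t$, the two obvious descriptions of the law have sizes $q^b$ and $b\,4^n$.

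Nevertheless, the state shares little with the record. Since $s_t$ is independent of $W_{1:t-1}$, we have $\Pr(W_{1:t}=x'a\mid s_t)\le\Pr(W_{1:t-1}=x')$. Hence
\begin{equation}
\sum_{x\in\A^t}\frac{\E[\Pr(x\mid s_t)^2]}{\Pr(x)}\le\sum_{x',a}\Pr(x')=q .
\end{equation}
The left side is one plus the capacity of the state for its past record. The same bound holds for the future record. Equation~\eqref{eq:headline} then says that every reservoir of the form \eqref{eq:example} is learnable in time $\poly(b,q,1/\epsilon)$, whatever the value of $n$.

\section{Visible Capacity}
\label{sec:capacity}

\subsection{Visible and hidden sectors}

Fix a block length $b$ and an alphabet $\A$ of size $q\ge2$. A reservoir has a state in a standard Borel space and evolves as
\begin{equation}
\label{eq:model}
(s_t,W_t)=F_t(s_{t-1},u_t,\xi_t),\qquad W_t\in\A,\quad 1\le t\le b.
\end{equation}
The initial state and the pairs $(u_t,\xi_t)$ of input and noise are independent. The symbol $W_t$ contains whatever is recorded, for example the input and a digitized readout. A source of correlated inputs can be included in the state.

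Let $P$ be the law of $W_{1:b}$. At a \emph{cut} $t\in\{0,\dots,b\}$ we write a word as $xy$, with $x\in\A^t$ and $y\in\A^{b-t}$. The laws of $x$ and $y$ are $\alpha_t$ and $\beta_t$, and we drop $t$ when it is fixed. Given $s_t$, the two parts are independent. Terms with a zero probability in the denominator are omitted. For arrays, $\|\cdot\|_1$ is the sum of absolute values, so $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$.

Take all centered square-integrable functions of $s_t$ as readouts, and let $\Pi_X$ project onto them. Following Ref.~\cite{source}, the capacity for a space $\mathcal U$ of centered tasks is $\Tr(\Pi_X\Pi_{\mathcal U})$. Let $C_t^-$ and $C_t^+$ be the capacities for functions of $W_{1:t}$ and of $W_{t+1:b}$. Evaluating the traces on normalized indicators gives
\begin{equation}
\label{eq:chi}
1+C_t^-=\sum_x\frac{\E[\Pr(x\mid s_t)^2]}{\alpha(x)},\qquad
1+C_t^+=\sum_y\frac{\E[\Pr(y\mid s_t)^2]}{\beta(y)} .
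\end{equation}
If the record contains the input and the state space is finite, the conservation law of Ref.~\cite{source} splits further:
\begin{equation}
\rank\Sigma_{XX}=\IPC+\underbrace{(C_t^--\IPC)}_{\text{recorded innovation}}
+\underbrace{(\rank\Sigma_{XX}-C_t^-)}_{\text{unrecorded innovation}} .
\end{equation}
In the example of Sec.~\ref{sec:example}, the last term is at least $2^n-q$.

\begin{definition}[Visible capacity]
\label{def:visible}
The visible capacity is $\VC:=\max_t\max\{C_t^-,C_t^+\}$. For $\delta\in(0,1)$, the smoothed visible capacity $\Lambda(\delta)$ is the least $\Lambda\ge1$ such that at every cut
\begin{equation}
\label{eq:smooth}
\sum_x\E\big(\Pr(x\mid s_t)-\Lambda\alpha(x)\big)_+\le\delta,\qquad
\sum_y\E\big(\Pr(y\mid s_t)-\Lambda\beta(y)\big)_+\le\delta .
\end{equation}
\end{definition}

\begin{proposition}[Bounds independent of the size of the reservoir]
\label{prop:bounds}
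Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Every reservoir has $\Lambda(\delta)\le(1+\VC)/\delta$.
\item[(b)] Suppose that, whenever $t+\tau\le b$, the law of $(s_t,s_{t+\tau})$ is within TV distance $\delta/3$ of the product of its marginals. Suppose each window of at most $\tau$ consecutive symbols lies, with probability at least $1-\delta/3$, in a set of at most $\mathcal N$ words. Then $\Lambda(\delta)\le3\mathcal N/\delta$. One may always take $\mathcal N=q^\tau$.
\item[(c)] Suppose $(s_t)$ is stationary and reversible, with law $\mu$ and transition operator $\mathsf T$. Suppose $W_t=a$ with probability $e_a(s_t)$, independently over $t$ given the states. If $\|\mathsf Tg\|_{L^2(\mu)}\le\|g\|_{L^{p_0}(\mu)}$ for all $g$, where $p_0=1+e^{-2/\tau}$, then $\Lambda(\delta)\le q^{1+\tau}/\delta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply $(r-\Lambda)_+\le r^2/\Lambda$ to the ratios $\Pr(x\mid s_t)/\alpha(x)$ and $\Pr(y\mid s_t)/\beta(y)$, and use \eqref{eq:chi}.

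(b) Put $\Lambda=3\mathcal N/\delta$. Write $y=y'y''$, where $y'$ has length $\min\{\tau,b-t\}$. Call $y$ rare if $\Lambda\beta(y)<\Pr(y'')$. Rare words have total probability at most $\delta/3+\mathcal N/\Lambda=2\delta/3$, and this bounds their contribution to \eqref{eq:smooth}. For $c\ge0$ the function $r\mapsto(r-c)_+$ is superadditive on $[0,\infty)$. Summing over $y'$, the other words therefore contribute at most
\[
\sum_{y''}\E\big(\Pr(y''\mid s_t)-\Pr(y'')\big)_+\le\delta/3 .
\]
The last step holds because $y''$ is empty or depends on $s_t$ only through $s_{t+\tau}$. For the past, split off the last $\min\{\tau,t\}$ symbols. The earlier symbols are independent of $s_t$ given $s_{t-\tau}$, so the same argument applies.

(c) Interpolation gives $\|\mathsf Tg\|_{L^2}\le\|g\|_{L^1}^{1-\nu}\|g\|_{L^2}^{\nu}$, with $1-\nu=\tanh(1/\tau)\ge1/(1+\tau)$. For a family of nonnegative functions with $\sum_i\|g_i\|_{L^1}=1$, put $m=\sum_i\|g_i\|_{L^2}$. By H\"older's inequality, applying $\mathsf T$ to each member changes $m$ to at most $m^\nu$. By Cauchy--Schwarz, replacing each $g_i$ by the $q$ functions $e_ag_i$ changes $m$ to at most $\sqrt q\,m$.

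Both $\{\Pr(x\mid s_t)\}_x$ and $\{\Pr(y\mid s_t)\}_y$ arise from the family $\{1\}$ by alternating these two operations. So both have $m\le q^{1/(2(1-\nu))}\le q^{(1+\tau)/2}$. Finally, Cauchy--Schwarz and Markov's inequality give $\E(g-\Lambda\E g)_+\le\|g\|_{L^2}/\sqrt\Lambda$ for $g\ge0$. Sum this over the family.
\end{proof}

\subsection{From capacity to approximate rank}

For any law $P$ on $\A^b$, define
\begin{equation}
\eta_k(P):=\max_{0\le t\le b}\ \min_{\rank M\le k}\ \sum_{x\in\A^t,\ y\in\A^{b-t}}|P(xy)-M(x,y)| .
\end{equation}
The matrices $M$ may have negative entries, and those at different cuts need not be related. Clearly $\eta_k(P)\le1$ and $\eta_k(P')\le\eta_k(P)+\|P-P'\|_1$.

\begin{lemma}[Approximate rank of a reservoir]
\label{lem:rank}
If $\Lambda\ge\Lambda(\delta)$, then $\eta_k(P)\le2\delta+\Lambda/\sqrt k$.
\end{lemma}

\begin{proof}
Fix a cut. Put $h_x=\Pr(x\mid s_t)/\alpha(x)$ and $f_y=\Pr(y\mid s_t)/\beta(y)$, so that $P(xy)=\alpha(x)\beta(y)\E[h_xf_y]$. For almost every state, $\sum_x\alpha(x)h_x=\sum_y\beta(y)f_y=1$. Let $\tilde h=\min\{h,\Lambda\}$ and $\tilde f=\min\{f,\Lambda\}$. Since
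\[
0\le hf-\tilde h\tilde f\le(h-\tilde h)f+h(f-\tilde f),
\]
truncation changes the matrix by at most $2\delta$. Now replace $\E[\tilde h_x\tilde f_y]$ by its average over $k$ independent copies of $s_t$. The resulting matrix has rank at most $k$. The expected further error is at most
\[
\Big(\frac1k\sum_{x,y}\alpha(x)\beta(y)\,\E[\tilde h_x^2\tilde f_y^2]\Big)^{1/2}\le\frac{\Lambda}{\sqrt k}. \qedhere
\]
\end{proof}

\begin{proposition}[Quantum reservoirs]
\label{prop:quantum}
Let the record be the outcomes of successive quantum instruments on a system of any finite dimension. Suppose every product of $\tau$ consecutive outcome-averaged channels is within $\delta$, in diamond norm, of a channel with constant output. Then $\eta_k(P)\le7\sqrt\delta$ for $k\ge2q^{4\tau}/\delta$.
\end{proposition}

\begin{proof}
In this proof, norms of operators are Schatten norms. We start with a general fact. Let $\sigma_{ij}\succeq0$ and $\sum_j\sigma_{ij}=p_i\sigma_i$, where $p$ is a probability vector and the $\sigma_i$ are states. Suppose $\sum_ip_i\|\sigma_i-\rho\|_1\le2\delta$ for a state $\rho$. Write $\sigma_{ij}=p_i\sigma_i^{1/2}M_{ij}\sigma_i^{1/2}$, with $M_{ij}\succeq0$ and $\sum_jM_{ij}=I$. Cauchy--Schwarz gives $\sum_j\|XM_{ij}Y\|_1\le\|X\|_2\|Y\|_2$. The Powers--St{\o}rmer inequality~\cite{powers} gives $\|\sigma_i^{1/2}-\rho^{1/2}\|_2^2\le\|\sigma_i-\rho\|_1$. Together they yield
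\begin{equation}
\label{eq:ps}
\sum_{i,j}\big\|\sigma_{ij}-p_i\rho^{1/2}M_{ij}\rho^{1/2}\big\|_1
\le2\sum_ip_i\|\sigma_i^{1/2}-\rho^{1/2}\|_2\le2\sqrt{2\delta}.
\end{equation}

Fix a cut. Then $P(xy)=\Tr(\rho_xE_y)$, where the unnormalized states $\rho_x$ sum to the mean state $\rho$ and the effects $E_y$ sum to $I$. Write $x=x''x'$ and $y=y'y''$, where $x'$ and $y'$ are the $\tau$ symbols nearest the cut, or all of them if there are fewer.

The hypothesis of \eqref{eq:ps} holds for the operators $\rho_x$, with $(i,j)=(x'',x')$. Indeed, if $x''$ is nonempty, both $\sigma_i$ and $\rho$ are within $\delta$ of the same constant output. It also holds for the operators $\rho^{1/2}E_y\rho^{1/2}$, with $(i,j)=(y'',y')$. Up to a transpose, these are the operators left on a system that purifies $\rho$. With the constant channel in place of the next $\tau$ steps, the outcome $y''$ would be independent of that system. So $\sum_i\|p_i\sigma_i-p_i'\rho\|_1\le\delta$ for some probability vector $p'$, and replacing $p'$ by $p$ costs at most another $\delta$. When $x''$ or $y''$ is empty, $\sigma_i=\rho$.

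Apply \eqref{eq:ps} to both families, obtaining operators $M_x$ and $N_y$. The families $\{E_y\}$ and $\{\Pr(x'')M_x\}$ are both measurements, so two successive replacements give
\[
\sum_{x,y}\big|P(xy)-\Pr(x'')\Pr(y'')\Tr(U_xV_y)\big|\le4\sqrt{2\delta},
\qquad U_x=\rho^{1/4}M_x\rho^{1/4},\quad V_y=\rho^{1/4}N_y\rho^{1/4}.
\]
Here $\|U_x\|_2,\|V_y\|_2\le1$. Let $G_1,\dots,G_k$ be independent standard Gaussian vectors in the real Hilbert space of Hermitian matrices. The matrix $k^{-1}\sum_l\Tr(U_xG_l)\Tr(G_lV_y)$ has rank at most $k$. Its entries have mean $\Tr(U_xV_y)$ and variance at most $2/k$. Substituting it adds an expected error of at most $q^{2\tau}\sqrt{2/k}\le\sqrt\delta$.
\end{proof}

\section{Learning Laws of Small Approximate Rank}
\label{sec:robust}

A \emph{generator} is a finite description of a deterministic recursion $z_t=\Phi_t(z_{t-1},w_t)$, together with a rule that gives the law of $w_t$ from $z_{t-1}$. Each step must run in polynomial time with no access to the unknown law. A generator can thus both sample and evaluate its own law $\widehat P$.

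In this section $P$ is any law on $\A^b$. We first assume \emph{exact access}: all next-symbol probabilities $P(a\mid x)$ are positive rationals that can be looked up. We can then sample and evaluate $\alpha(x)$ and $P(y\mid x)$. Fix an integer $k\ge1$ and an accuracy $\delta$, and put
\begin{equation}
\eta=\eta_k(P),\qquad \gamma=1/\lceil b\log_2q\rceil,\qquad p=1+\gamma .
\end{equation}
Thus $q^{b\gamma}\le2$. Decreasing $\delta$ if needed, assume that $1/\delta$ is an integer and $\delta\le\gamma/2$. We use the parameters
\begin{equation}
\label{eq:params}
R=\frac{8k^2}{\delta^2},\quad D=\frac{R^4}{\delta^3},\quad \kappa=\frac{\delta^2}{2D^2},\quad K=\frac1{\kappa\delta},\quad
\lambda=\frac{\delta^2}{D^2},\quad \zeta=\frac{\delta\lambda}{8bqK}.
\end{equation}
These numbers and their inverses are polynomially bounded in $k,b,q,1/\delta$. None depends on $\eta$.

\subsection{A reference law for the future}

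Fix a cut $t\ge1$. The marginal $\beta$ cannot be evaluated directly, so we replace it by a mixture. Draw $n=32k/\delta^3$ independent prefixes $x^{(i)}\sim\alpha$, and set
\begin{equation}
\pi(y)=\frac1n\sum_{i=1}^nP(y\mid x^{(i)}),\qquad L(x,y)=\frac{P(y\mid x)}{\pi(y)} .
\end{equation}
We view a function of $(x,y)$ as the kernel of an operator from $L^2(\pi)$ to $L^2(\alpha)$.

\begin{lemma}[A comparison kernel of bounded trace norm]
\label{lem:reference}
There is a kernel $L^*$, depending on $\pi$, with trace norm at most $R$ and $\E\|L-L^*\|_{L^1(\alpha\otimes\pi)}\le3\eta+7\delta$.
\end{lemma}

\begin{proof}
Choose $M$ of rank at most $k$ with $\|P-M\|_1\le\eta$, so $\|M\|_1\le2$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one~\cite{wojtaszczyk}. Applying this to the row space of $M$ gives
\[
M(x,y)=\sum_{i\le k}a_i(x)e_i(y),\qquad \|e_i\|_1\le1,\qquad |a_i(x)|\le\|M(x,\cdot)\|_1 .
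\]
Set to zero the rows with $\|M(x,\cdot)\|_1>2\alpha(x)/\delta$ and the columns with $\sum_i|e_i(y)|>k\beta(y)/\delta$. These rows and these columns each have $P$-probability at most $\delta$. The new matrix $M'$ therefore satisfies
\[
\|P-M'\|_1\le\eta+2\delta,\qquad |M'(x,y)|\le R_0\,\alpha(x)\beta(y),\qquad R_0=2k/\delta^2 .
\]

Let $\ell(x,y)=\min\{P(y\mid x)/\beta(y),R_0\}$ and $\bar\ell(y)=\sum_x\alpha(x)\ell(x,y)\le1$. Then
\[
\sum_y\beta(y)\big(1-\bar\ell(y)\big)=\sum_{x,y}\big(P(xy)-R_0\alpha(x)\beta(y)\big)_+\le\eta+2\delta .
\]
So the columns with $\bar\ell<1/2$ have probability at most $2\eta+4\delta$. For any other column, $\pi(y)/\beta(y)$ is at least the average of the $\ell(x^{(i)},y)$. These terms have mean at least $1/2$ and variance at most $R_0$. Chebyshev's inequality gives $\Pr\{\pi(y)<\beta(y)/4\}\le16R_0/n=\delta$.

Set to zero the columns of $M'$ with $\pi<\beta/4$, and call the result $M''$. Then $\E\|P-M''\|_1\le3\eta+7\delta$. The kernel $L^*=M''/(\alpha\pi)$ is a sum of at most $k$ products. In each product the factor in $x$ is bounded by $2/\delta$ and the factor in $y$ by $4k/\delta$. Its trace norm is therefore at most $R$.
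\end{proof}

\subsection{Features from clipped residuals}

Approximating rows of $L$ by linear combinations of other rows can multiply the error by a power of $k$. We use clipped residuals of rows as features instead.

\begin{lemma}[Features with a constant loss]
\label{lem:features}
In polynomial time one can construct a map $v:\A^{b-t}\to[-1,1]^K$ with the following properties. It can be evaluated in polynomial time using exact access. There are vectors $c(x)\in\R^K$ with $\|c(x)\|_1\le D$ such that
\begin{equation}
\label{eq:dt}
d_t:=\sum_{x,y}\big|P(xy)-\alpha(x)\pi(y)\,c(x)\cdot v(y)\big|
\quad\text{satisfies}\quad \E d_t\le3\eta+13\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $H(r)=r^2/(2\delta)$ for $|r|\le\delta$ and $H(r)=|r|-\delta/2$ otherwise. This function is convex, and $|r|-\delta/2\le H(r)\le|r|$. Its derivative takes values in $[-1,1]$ and is $1/\delta$-Lipschitz.

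Start from $L_0=0$. For $j=1,\dots,K$, let $g_j$ be the kernel $H'(L-L_{j-1})$, rounded toward zero to a multiple of $\delta/D$. Draw a fresh pair $(x_j,y_j)\sim\alpha\otimes\pi$ and set
\begin{equation}
\label{eq:cross}
L_j=(1-\kappa)L_{j-1}+\kappa D\,a_j,\qquad
a_j(x,y)=g_j(x,y_j)\,g_j(x_j,y_j)\,g_j(x_j,y).
\end{equation}
Then $|L_j|\le D$. Define the $j$th coordinate of $v(y)$ to be $g_j(x_j,y)$. Unrolling \eqref{eq:cross} gives $L_K(x,y)=c(x)\cdot v(y)$, with $|c_j(x)|\le\kappa(1-\kappa)^{K-j}D$ and hence $\|c(x)\|_1\le D$. To evaluate $v(y)$, run \eqref{eq:cross} on the array with rows $x_1,\dots,x_K$ and columns $y_1,\dots,y_K,y$. Because of the rounding, all numbers have polynomial bit length.

For the error, condition on $\pi$ and take inner products in $L^2(\alpha\otimes\pi)$. Let $J(L')$ be the mean of $H(L-L')$ under $\alpha\otimes\pi$, and let $\Delta_j=J(L_j)-J(L^*)$. Condition also on the first $j-1$ pairs. Put $g=H'(L-L_{j-1})$, and let $\sigma$ be the operator norm of $g_j$. Since $|L_j-L_{j-1}|\le2\kappa D$, smoothness gives
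\[
\Delta_j\le\Delta_{j-1}-\kappa\langle g,Da_j\rangle+\kappa\langle g,L_{j-1}\rangle+\kappa\delta .
\]
The mean of $\langle g_j,a_j\rangle$ over $(x_j,y_j)$ is $\Tr[(g_jg_j^*)^2]\ge\sigma^4$. Therefore $\E\langle g,Da_j\rangle\ge D\sigma^4-\delta$. Convexity of $J$ and the trace-norm bound on $L^*$ give
\[
\langle g,L_{j-1}\rangle\le\langle g,L^*\rangle-\Delta_{j-1}\le R\sigma+\delta-\Delta_{j-1}.
\]
Also $R\sigma-D\sigma^4\le\delta$. This is clear if $\sigma\le\delta/R$, and otherwise $D\sigma^3\ge R$. Combining these bounds,
\[
\E\Delta_j\le(1-\kappa)\Delta_{j-1}+4\kappa\delta .
\]
Since $\Delta_0\le1$ and $(1-\kappa)^K\le\delta$, we get $\E\Delta_K\le5\delta$. Finally, $d_t\le\|L-L^*\|_{L^1(\alpha\otimes\pi)}+\Delta_K+\delta/2$, and Lemma~\ref{lem:reference} gives \eqref{eq:dt}.
\end{proof}

\subsection{A recursion whose errors add}

Construct $\pi_t$ and $v_t$ as above at each cut $t\ge1$. At $t=0$ put $\pi_0=P$ and $v_0\equiv(1,0,\dots,0)$. A vector $z\in\R^K$ represents the signed measure
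\begin{equation}
(V_tz)(y)=\pi_t(y)\,z\cdot v_t(y)
\end{equation}
on futures. After a symbol $a$ is read, we must replace the signed measure $y\mapsto(V_{t-1}z)(ay)$ by one of the form $V_tz'$. We do this by matching moments of a small power of the two measures.

Let $\phi(r)=\sgn(r)|r|^\gamma$, applied entrywise. For $y\sim\pi_t$, define
\begin{equation}
\label{eq:G}
G_t(z)=\E\big[v_t(y)\,\phi\big((V_tz)(y)\big)\big],\quad
G_{t,a}(z)=\E\big[v_t(y)\,\phi\big((V_{t-1}z)(ay)\big)\big],\quad
\bar v_t=\E\,v_t(y).
\end{equation}
Draw polynomially many $y\sim\pi_t$ at each cut. Store $\pi_t(y)$, $v_t(y)$, $\pi_{t-1}(ay)$ and $v_{t-1}(ay)$ for these $y$ and every $a$. Let $\widehat G_t,\widehat G_{t,a},\widehat v_t$ be the sample versions of \eqref{eq:G}. They depend only on the stored tables. By Lemma~\ref{lem:tables}, with probability at least $1-\delta$, for all $t,a,z$,
\begin{equation}
\label{eq:accurate}
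\|\widehat G_t(z)-G_t(z)\|_\infty\le\zeta\|z\|_1^\gamma,\quad
\|\widehat G_{t,a}(z)-G_{t,a}(z)\|_\infty\le\zeta\|z\|_1^\gamma,\quad
\|\widehat v_t-\bar v_t\|_\infty\le\zeta .
\end{equation}

Start from $z(\emptyset)=(1,0,\dots,0)$. Given $z=z(x)$ with $x\in\A^{t-1}$, let $z(xa)$ be a vector $z'$ such that
\begin{equation}
\label{eq:update}
\big\|\widehat G_t(z')+\lambda\phi(z')-\widehat G_{t,a}(z)\big\|_\infty\le\zeta .
\end{equation}
Lemma~\ref{lem:solver} computes such a vector deterministically in polynomial time. For $x\in\A^t$ put $\widetilde P_t(xy)=(V_tz(x))(y)$. Each $\widetilde P_t$ is a signed measure on whole words, and $\widetilde P_0=P$.

\begin{lemma}[Stability of the recursion]
\label{lem:stability}
If \eqref{eq:accurate} holds, then for every $t$,
\begin{equation}
\label{eq:stability}
\|P-\widetilde P_t\|_1^2\le\frac{72}{\gamma}\sum_{i=1}^b(d_i+\delta),
\qquad \sum_{x\in\A^t}\|z(x)\|_1\le\frac{5K}{\lambda}.
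\end{equation}
\end{lemma}

\begin{proof}
All norms and inner products in this proof use counting measure. Put
\[
A_t=\|\widetilde P_t\|_p^p,\qquad Z_t=\sum_{x\in\A^t}\|z(x)\|_p^p,
\]
so $A_0\le1$ and $Z_0=1$. We will use two elementary bounds:
\begin{equation}
\label{eq:elementary}
\|z\|_1^p\le K\|z\|_p^p,\qquad \|z\|_1\le q^{-b}+2\|z\|_1^p .
\end{equation}
The second holds because $s^\gamma\ge1/2$ whenever $s\ge q^{-b}$.

\emph{The norm barely increases.} Fix $x\in\A^{t-1}$ and $a\in\A$. Write $z=z(x)$, $z'=z(xa)$, $r=(V_{t-1}z)(a\,\cdot)$ and $r'=V_tz'$. For every $c\in\R^K$,
\begin{equation}
\label{eq:pairing}
c\cdot G_t(z')=\langle V_tc,\phi(r')\rangle,\qquad c\cdot G_{t,a}(z)=\langle V_tc,\phi(r)\rangle .
\end{equation}
By \eqref{eq:accurate} and \eqref{eq:update}, the vector $e=G_t(z')+\lambda\phi(z')-G_{t,a}(z)$ satisfies
\begin{equation}
\label{eq:e}
\|e\|_\infty\le\zeta\big(1+\|z\|_1^\gamma+\|z'\|_1^\gamma\big).
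\end{equation}
Pair $e$ with $z'$, and use Young's inequality $\langle r',\phi(r)\rangle\le\frac1p\|r'\|_p^p+\frac\gamma p\|r\|_p^p$. This gives
\[
\frac\gamma p\|r'\|_p^p+\lambda\|z'\|_p^p
\le\frac\gamma p\|r\|_p^p+\|e\|_\infty\|z'\|_1
\le\frac\gamma p\|r\|_p^p+\zeta\big(q^{-b}+\|z\|_1^p+4\|z'\|_1^p\big).
\]
Summed over $x$ and $a$, the last term is at most $\zeta(1+qKZ_{t-1}+4KZ_t)$. Both $qK\zeta$ and $4K\zeta$ are at most $\lambda/2$. So $\frac\gamma pA_t+\frac\lambda2Z_t$ grows by at most $\zeta$ per step, and
\begin{equation}
\label{eq:energy}
\frac\gamma pA_t+\frac\lambda2Z_t\le\frac\gamma pA_0+\lambda .
\end{equation}
Since $\lambda\le\gamma/p\le1/2$, it follows that $A_t\le2$ and $Z_t\le2/\lambda$. Together with \eqref{eq:elementary}, this proves the second bound in \eqref{eq:stability}.

\emph{The correlation with $P$ barely decreases.} The bound on $Z_t$ shows that every state has $\|\phi(z)\|_\infty\le\sqrt{2/\lambda}$ and $\|z\|_1^\gamma\le\sqrt{2K/\lambda}$. Hence \eqref{eq:e} yields
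\begin{equation}
\label{eq:match}
\|G_t(z')-G_{t,a}(z)\|_\infty\le\sqrt{2\lambda}+3\zeta\sqrt{2K/\lambda}\le2\sqrt\lambda=2\delta/D .
\end{equation}
For $x\in\A^t$, let $P_t^*(xy)=\alpha_t(x)(V_tc(x))(y)$, with $c$ from Lemma~\ref{lem:features} at cut $t$. Then $\|P-P_t^*\|_1=d_t$. Put $\psi_t=\phi(\widetilde P_t)-\phi(\widetilde P_{t-1})$. Equations \eqref{eq:pairing} and \eqref{eq:match}, with $\|c(x)\|_1\le D$, give $|\langle P_t^*,\psi_t\rangle|\le2\delta$. Since $A_t,A_{t-1}\le2$, we also have $\|\psi_t\|_\infty\le2\sqrt2<3$. Therefore $|\langle P,\psi_t\rangle|\le3d_t+2\delta$, and summing over steps gives
\begin{equation}
\label{eq:correlation}
\langle P,\phi(\widetilde P_t)\rangle\ge A_0-\sum_{i=1}^t(3d_i+2\delta).
\end{equation}

\emph{Closeness.} By \eqref{eq:energy} and \eqref{eq:correlation},
\[
\frac1pA_0+\frac\gamma pA_t-\langle P,\phi(\widetilde P_t)\rangle
\le\lambda+\sum_{i=1}^t(3d_i+2\delta)\le3\sum_{i=1}^b(d_i+\delta).
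\]
Lemma~\ref{lem:pinsker} converts this into the first bound in \eqref{eq:stability}.
\end{proof}

The approximation error $d_t$ is multiplied here only by the entries of $\psi_t$, which are bounded by a constant. The large parameters $K$ and $D$ multiply only errors that more computation can reduce. This is why the rank does not appear in the tolerance.

A \emph{conditional sample} is a draw from $P(\cdot\mid x)$ for a prefix $x$ chosen by the learner. If $x$ has probability zero, the draw may come from any fixed law.

\begin{theorem}[Learning with a tolerance independent of the rank]
\label{thm:robust}
There are a universal constant $c_1$ and an algorithm with the following property. Given $k\ge1$, $\delta\in(0,1)$ and conditional samples from any law $P$ on $\A^b$, it runs in time $\poly(k,b,q,1/\delta)$ and outputs a generator with
\begin{equation}
\label{eq:robust}
\E\|P-\widehat P\|_1\le c_1b^2\sqrt{\big(\eta_k(P)+\delta\big)\log_2q}.
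\end{equation}
The same holds under exact access, with time also polynomial in the bit length of the probabilities.
\end{theorem}

\begin{proof}
Assume exact access first. For $x\in\A^t$ put $m_t(x)=z(x)\cdot\widehat v_t$. After a prefix $x\in\A^{t-1}$, the generator computes $z(xa)$ for every $a$ and emits $a$ with probability proportional to $m_t(xa)_+$. It uses only the stored tables.

Suppose \eqref{eq:accurate} holds. Since $z(x)\cdot\bar v_t=\sum_y\widetilde P_t(xy)$, Lemma~\ref{lem:stability} gives
\[
\|m_t-\alpha_t\|_1\le\|P-\widetilde P_t\|_1+5K\zeta/\lambda\le\|P-\widetilde P_t\|_1+\delta .
\]
Now apply Lemma~\ref{lem:normalize}, the bound \eqref{eq:dt} and Jensen's inequality. The event that \eqref{eq:accurate} fails contributes at most $2\delta$. We obtain
\[
\E\|P-\widehat P\|_1\le2\delta+2b\delta+2b\sqrt{72\,b\,(3\eta+14\delta)/\gamma}.
\]
As $1/\gamma\le2b\log_2q$, this proves \eqref{eq:robust}.

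With conditional samples, estimate each next-symbol law from $\lceil qb^2/\delta^2\rceil$ draws, and mix the estimate with a fraction $\delta/b$ of the uniform law. These estimates define a random law $P'$. By \eqref{eq:telescope}, $\E\|P-P'\|_1\le3\delta$. Compute each estimate when it is first needed, and store it. The learner then behaves as if all of $P'$ had been drawn in advance, so it has exact access to $P'$. Apply the first part to $P'$. Use $\eta_k(P')\le\eta_k(P)+\|P-P'\|_1$ and Jensen's inequality, and enlarge $c_1$.
\end{proof}

In particular, a law within TV distance $\Delta$ of some hidden Markov model with $k$ states is learned in polynomial time to error $O(b^2\sqrt{\Delta\log q})+\epsilon$, however large $k$ is.

\section{The Cost of Learning a Reservoir}
\label{sec:reservoir}

\subsection{Learning from restarts}

A reservoir cannot be told to condition on its own outputs. We use a weaker operation. Under \emph{restart access}, the learner may prepare a fresh initial state, or run one step of \eqref{eq:model} from any saved state with fresh input and noise. It sees the emitted symbol, and the new state is saved. It never sees a state. Each operation has unit cost.

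The next lemma analyzes the standard particle estimate of a likelihood~\cite{delmoral}. It needs no stability of the filter.

\begin{lemma}[Likelihoods from restarts]
\label{lem:particle}
Let $\Lambda\ge\Lambda(\delta)$ and $n\le b$. For each $w\in\A^n$, at most $2nN$ operations produce an estimate $m_n(w)\ge0$, and
\begin{equation}
\sum_{w\in\A^n}\E|m_n(w)-\alpha_n(w)|\le n\big(2\delta+\sqrt{q\Lambda/N}\big).
\end{equation}
\end{lemma}

\begin{proof}
In round $t=1,\dots,n$, run $N$ independent one-step trials. In the first round each trial starts from a fresh initial state. In later rounds it starts from a uniformly chosen survivor of the previous round. A trial survives if it emits $w_t$. Let $\Gamma_0$ be the law of $s_0$, and define
\[
\Gamma_t(g)=\frac{\Gamma_{t-1}(1)}{N}\sum_{\text{survivors }s\text{ of round }t}g(s).
\]
If a round has no survivor, all later $\Gamma_t$ are zero. The estimate is $m_n(w)=\Gamma_n(1)$, the product of the survival fractions.

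Put $Q_tg(s)=\E[\mathbf 1\{W_t=w_t\}\,g(s_t)\mid s_{t-1}=s]$. Given the earlier rounds, $\Gamma_t(g)$ has mean $\Gamma_{t-1}(Q_tg)$. By induction,
\begin{equation}
\label{eq:unbiased}
\E\Gamma_t(g)=\E[\mathbf 1\{W_{1:t}=w_{1:t}\}\,g(s_t)].
\end{equation}
If $0\le g\le c$, the conditional variance of $\Gamma_t(g)$ is at most $(c/N)\,\Gamma_{t-1}(1)\,\Gamma_{t-1}(Q_tg)$.

Let $g_t(s)=\Pr(w_{t+1:n}\mid s_t=s)$, so $Q_tg_t=g_{t-1}$ and $g_n=1$. Then
\[
m_n(w)-\alpha_n(w)=\sum_{t=1}^n\big[\Gamma_t(g_t)-\Gamma_{t-1}(Q_tg_t)\big].
\]
Split $g_t=\min\{g_t,c\}+(g_t-c)_+$, with $c=\Lambda\Pr(w_{t+1:n})$. By the variance bound, Cauchy--Schwarz and \eqref{eq:unbiased}, the first part contributes at most
\[
\big[(\Lambda/N)\Pr(w_{1:t-1})\Pr(w_{t+1:n})\Pr(w)\big]^{1/2}
\]
to the expected absolute value of the $t$th term. By Cauchy--Schwarz again, the sum of this over $w$ is at most $\sqrt{q\Lambda/N}$. By \eqref{eq:unbiased}, the second part contributes, after summing over $w$, at most
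\[
2\sum_{w_{t+1:n}}\E\big(\Pr(w_{t+1:n}\mid s_t)-\Lambda\Pr(w_{t+1:n})\big)_+\le2\delta .
\]
The last inequality follows from \eqref{eq:smooth}, since summing out the symbols after time $n$ cannot increase the sum of positive parts.
\end{proof}

\begin{theorem}[Visible capacity bounds the cost of learning]
\label{thm:main}
There are a universal constant $c_0>0$ and an algorithm with the following property. Let $\epsilon\in(0,1)$, and put
\begin{equation}
\delta_*=\frac{c_0\,\epsilon^2}{b^6\log_2q}.
\end{equation}
Given restart access to any reservoir \eqref{eq:model} and a number $\Lambda\ge\Lambda(\delta_*)$, the algorithm runs in time $\poly(\Lambda,b,q,1/\epsilon)$. It outputs a generator with $\E\|P-\widehat P\|_{\TV}\le\epsilon$.
\end{theorem}

\begin{proof}
Take $N=\lceil q\Lambda/\delta_*^2\rceil$ in Lemma~\ref{lem:particle}, with independent runs for different words. Then $\E\|m_t-\alpha_t\|_1\le3t\delta_*$. Normalize these estimates as in Lemma~\ref{lem:normalize}. Mix each next-symbol law with a fraction $1/\lceil b/\delta_*\rceil$ of the uniform law. This defines a random law $P'$ with
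\[
\E\|P-P'\|_1\le6b^2\delta_*+2\delta_*\le8b^2\delta_* .
\]
Its next-symbol probabilities are positive rationals of polynomial bit length. Computing the estimates on demand and storing them gives exact access to $P'$.

For $k=\lceil\Lambda^2/\delta_*^2\rceil$, Lemma~\ref{lem:rank} gives $\eta_k(P')\le3\delta_*+\|P-P'\|_1$. Apply Theorem~\ref{thm:robust} to $P'$ with accuracy $\delta_*$. By Jensen's inequality,
\[
\E\|P-\widehat P\|_1\le8b^2\delta_*+c_1b^2\sqrt{12\,b^2\delta_*\log_2q}.
\]
This is at most $2\epsilon$ when $c_0$ is small enough.
\end{proof}

\begin{corollary}[Physical classes]
\label{cor:classes}
In each case below, a learner that is given the stated parameters outputs a generator with expected TV error at most $\epsilon$. Cases (i)--(iv) use restart access.
\begin{enumerate}
\item[(i)] Any reservoir is learned in time $\poly(1+\VC,b,q,1/\epsilon)$.
\item[(ii)] Suppose the state forgets in $\tau$ steps and there are $\mathcal N\le q^\tau$ typical windows, as in Proposition~\ref{prop:bounds}(b) with $\delta=\delta_*$. The time is $\poly(\mathcal N,b,q,1/\epsilon)$.
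\item[(iii)] Consider a network of $n$ bits. Each new bit depends on the current input and on at most $B$ old bits, read through independent channels with TV contraction coefficient at most $\theta$. If $q$ and $B\theta<1$ are fixed, the time is $\poly(n,b,1/\epsilon)$.
\item[(iv)] Let $ds=-\nabla U(s)\,dt+\sqrt{2T}\,d\mathcal W$ in any dimension, with $\mathcal W$ a Brownian motion, $U$ smooth and $\nabla^2U\succeq I/\tau$. Start in equilibrium, and record any $q$-valued memoryless measurement at integer times. At every temperature $T>0$ the time is $\poly(q^{1+\tau},b,1/\epsilon)$.
\item[(v)] Suppose a quantum reservoir satisfies Proposition~\ref{prop:quantum} with $\delta=\delta_*^2$. It is learned from conditional samples in classical time $\poly(q^\tau,b,1/\epsilon)$. In particular, it has a classical generator of that size.
\end{enumerate}
In every case, if computation is unrestricted, a number of ordinary independent runs obeying a bound of the same form also suffices.
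\end{corollary}

\begin{proof}
Cases (i) and (ii) follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:bounds}.

For (iii), use the usual path-counting bound, as in Sec.~II of Ref.~\cite{source}. Run two copies from arbitrary states with the same inputs, and couple each channel optimally. The largest probability that a given bit differs shrinks by a factor $B\theta$ per step. So the copies differ after $\tau$ steps with probability at most $n(B\theta)^\tau$. Apply (ii) with $\tau=\lceil\log(3n/\delta_*)/\log(1/(B\theta))\rceil$.

For (iv), the Bakry--\'Emery criterion and Gross's theorem state that the unit-time transition operator is a contraction from $L^{p_0}(\mu)$ to $L^2(\mu)$, with $p_0=1+e^{-2/\tau}$ (Ref.~\cite{bgl}, Chap.~5). Apply Proposition~\ref{prop:bounds}(c). For (v), Proposition~\ref{prop:quantum} gives $\eta_k(P)\le7\delta_*$, and Theorem~\ref{thm:robust} applies.

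For the last statement, each output of the learner is a bit string whose length is at most a polynomial $S$ in the stated parameters. So at most $2^{S+1}$ laws cover the whole class to TV accuracy $\epsilon$. Given $n'$ samples and $M$ candidate laws, the minimum-distance estimate has expected TV error at most three times that of the best candidate, plus $O(\sqrt{\log M/n'})$~\cite{devroye}. Use a cover of accuracy $\epsilon/4$ and $n'=O(S/\epsilon^2)$.
\end{proof}

Some active access is needed for computational efficiency. Learning from ordinary runs is at least as hard as learning noisy parities, already for time-dependent models with a bounded number of states~\cite{mossel}. Those models have bounded $\VC$.

\subsection{A lower bound attained by reservoirs}

\begin{theorem}[Visible capacity is necessary]
\label{thm:lower}
Let $m\ge1$ and $b\ge m+1$. There are two families of reservoirs with the following properties.
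\begin{enumerate}
\item[(a)] In both families $1+\VC\le q^m$, and $s_t$ is independent of $s_{t+m+1}$.
\item[(b)] In the first family $C_t^+\le1$ for every $t$. In the second $C_t^-\le1$ for every $t$.
\item[(c)] For either family, expected TV error at most $1/4$ on every member requires at least $q^m/4$ restart operations or conditional samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\{0,1\}$ with two symbols of $\A$. For $g:\A^m\to\{0,1\}$, let the record consist of independent blocks $(x,g(x))$, with $x$ uniform on $\A^m$. In the first family, the state is the part of the current block already emitted. In the second, each block is drawn at its first step, and the state is the part not yet emitted. In both, the state is empty at block boundaries. It takes at most $q^m$ values at each time and depends on only one block. This proves (a).

Consider a cut after $j$ symbols of a block, $1\le j\le m$. Let $x'$ be the emitted part of the block and $y'$ the rest. Other blocks are independent of both. By \eqref{eq:chi}, $1+C_t^+$ in the first family and $1+C_t^-$ in the second are at most
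\[
\sum_{x',y'}\frac{\Pr(x',y')^2}{\Pr(x')\Pr(y')}\le\sum_{y'}\max_{x'}\Pr(y'\mid x')\le2q^{m-j}\cdot q^{-(m-j)}=2 .
\]
This proves (b).

For (c), draw $g$ uniformly. Each operation or next-symbol sample uses at most one value of $g$. Reveal those values to the learner. After $N$ operations, all the other values are still independent fair bits. Let $\widehat P$ now denote the learner's law for the first block. Its overlap with the true law is
\[
\sum_x\min\{q^{-m},\widehat P(x,g(x))\}.
\]
The revealed $x$ contribute at most $Nq^{-m}$. The others contribute at most $1/2$ in expectation. So the expected TV error is at least $1/2-Nq^{-m}$.
\end{proof}

Thus the cost must grow at least linearly in $\VC$, and at least as $q^{\tau-1}/4$ with the forgetting time $\tau$. Taking $m=b-1$ shows that a capacity bound in just one direction of time still allows a cost exponential in $b$.

\section{Conclusion}

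Up to a polynomial, the worst-case cost of learning the output law of a noisy reservoir is its visible capacity (Theorems~\ref{thm:main} and~\ref{thm:lower}). Innovation capacity that is tied neither to the past record nor to the future record adds nothing to that cost. Under fading memory the cost is polynomial in the number of typical output histories within one forgetting time, and it grows only polynomially with the block length. Subcritical circuits with a fixed output alphabet can therefore be imitated efficiently, even when their innovation capacity is exponential. A superpolynomial generative advantage requires a superlogarithmic number of output bits per forgetting time.

The results have limits. The polynomials are of high degree, and we have not optimized them. The guarantee is for the input distribution used during learning. Restart access is natural for simulators and digital probabilistic hardware, but not every analog device allows it. Without restarts or conditional samples we obtain the bounds on sample size and on generator size, but no efficient algorithm. We also do not know whether the factor $b^2$ in Theorem~\ref{thm:robust} can be removed when $P$ is close to a single hidden Markov model.

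\appendix
\section{Technical lemmas}

\begin{lemma}[From prefix weights to a law]
\label{lem:normalize}
Given functions $m_t:\A^t\to\R$, let $P'(a\mid x)$ be proportional to $m_t(xa)_+$ for $x\in\A^{t-1}$, and uniform if all these weights vanish. Then $\|P-P'\|_1\le2\sum_{t=1}^b\|m_t-\alpha_t\|_1$.
\end{lemma}

\begin{proof}
Changing the next-symbol laws one time step at a time gives, for any two laws,
\begin{equation}
\label{eq:telescope}
\|P-P'\|_1\le\sum_{t=1}^b\sum_{x\in\A^{t-1}}\alpha_{t-1}(x)\,\|P(\cdot\mid x)-P'(\cdot\mid x)\|_1 .
\end{equation}
For fixed $x$ let $u=(\alpha_t(xa))_a$ and $u'=(m_t(xa)_+)_a$. The corresponding term is
\[
\big\|u-\|u\|_1P'(\cdot\mid x)\big\|_1\le\|u-u'\|_1+\big|\|u'\|_1-\|u\|_1\big|\le2\|u-u'\|_1 .
\]
Taking positive parts does not increase the distance to $u\ge0$.
\end{proof}

\begin{lemma}[Accuracy of the tables]
\label{lem:tables}
Condition on the features and the reference laws. With $O\big(\zeta^{-2}[K\gamma^{-1}\log(1/\zeta)+\log(bqK/\delta)]\big)$ samples per cut, \eqref{eq:accurate} holds with probability at least $1-\delta$.
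\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $\|z\|_1=1$. Since $|(V_tz)(y)|\le\|z\|_1$, every coordinate averaged in \eqref{eq:G} then lies in $[-1,1]$. We have $|\phi(r)-\phi(r')|\le2|r-r'|^\gamma$. So moving $z$ by $\varrho=(\zeta/8)^{1/\gamma}$ in $\ell_1$ changes each true or sample mean by at most $\zeta/4$. The unit sphere has a $\varrho$-net of size at most $(3/\varrho)^K$. Apply Hoeffding's inequality with accuracy $\zeta/2$, and take a union bound over the net, cuts, symbols and coordinates. The same bound covers $\bar v_t$.
\end{proof}

\begin{lemma}[Computing the update]
\label{lem:solver}
For any stored tables, the recursion \eqref{eq:update} can be carried out deterministically for $b$ steps in polynomial time.
\end{lemma}

\begin{proof}
The vector in \eqref{eq:update} is the gradient of the convex, coercive function
\[
z'\ \longmapsto\ \frac1p\,\widehat\E\big[\pi_t(y)^\gamma\,|z'\cdot v_t(y)|^p\big]+\frac\lambda p\|z'\|_p^p-z'\cdot\widehat G_{t,a}(z),
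\]
where $\widehat\E$ averages over the stored sample. At the minimizer, pairing the gradient with $z'$ gives $\lambda\|z'\|_p^p\le\|z'\|_1\|z\|_1^\gamma$. By \eqref{eq:elementary}, $\|z'\|_1\le(K/\lambda)^{1/\gamma}\|z\|_1$. So the logarithm of the search radius grows by only a polynomial amount per step.

When $z'$ moves by $h$ in $\ell_1$, the gradient changes by at most $4h^\gamma$ in $\ell_\infty$. Take $h=(\zeta/16)^{1/\gamma}$. If a partial derivative exceeds $\zeta/2$ in absolute value, a coordinate step of length $h$ lowers the function by at least $h\zeta/4$. Hence any point within $h\zeta/8$ of the minimum value has gradient at most $\zeta/2$ in $\ell_\infty$. The ellipsoid method finds such a point in time polynomial in the size of the data and in the logarithms of the radius and the inverse accuracy~\cite{gls}. Round the point to a grid of mesh $h/K$. This preserves \eqref{eq:update} and keeps the bit length polynomial.
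\end{proof}

\begin{lemma}[A Pinsker inequality for signed measures]
\label{lem:pinsker}
Let $0<\gamma\le1$, $p=1+\gamma$ and $q^{b\gamma}\le2$. Let $P$ be a law and $S$ a real function on $\A^b$, with $\|S\|_p^p\le2$. Then
\[
\|P-S\|_1^2\le\frac{24}{\gamma}\,\mathcal B,\qquad
\mathcal B:=\frac1p\|P\|_p^p+\frac\gamma p\|S\|_p^p-\langle P,\phi(S)\rangle .
\]
\end{lemma}

\begin{proof}
Let $f(r)=|r|^p/p$. Its derivative $\phi$ is locally absolutely continuous, with $\phi'(r)=\gamma|r|^{\gamma-1}$ for $r\ne0$. We have
\[
\mathcal B=\sum_w\big[f(P(w))-f(S(w))-\phi(S(w))\,(P(w)-S(w))\big].
\]
Put $\omega_w=\max\{P(w),|S(w)|\}$, and omit words with $\omega_w=0$. Taylor's formula with integral remainder gives
\[
\mathcal B\ge\frac\gamma2\sum_w\omega_w^{\gamma-1}\,(P(w)-S(w))^2 .
\]
By Cauchy--Schwarz, $\|P-S\|_1^2\le(2\mathcal B/\gamma)\sum_w\omega_w^{1-\gamma}$. Finally, H\"older's inequality and $\sum_w\omega_w^p\le3$ give
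\[
\sum_w\omega_w^{1-\gamma}\le q^{2b\gamma/p}\Big(\sum_w\omega_w^p\Big)^{(1-\gamma)/p}\le12 . \qedhere
\]
\end{proof}

\end{document}
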